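# The limits of eventual convexity for chance constraints with nonlinear normal mean-variance mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear chance constraints with rows $m(W)+\sqrt W AZ$ have been shown to be eventually convex, under further assumptions, when the mean function $m$ is bounded. This paper determines how far boundedness can be relaxed. The right-hand sides are positive, $m$ is bounded on bounded sets, and the rows are coupled by a Gumbel-Hougaard copula whose parameter is a $C^2$ function of the direction of the decision vector. For generalized inverse Gaussian mixing with $\psi>0$ we obtain two sharp results. First, eventual convexity holds when the increments of $m$ over unit intervals are $o(\sqrt w)$, and it can fail when they are $O(\sqrt w)$. Second, it holds for all measurable $m$ with $\limsup_{w\to\infty}\|A^{-1}m(w)\|/w\le L$ if and only if $L^2<\psi/8$. More generally, we characterize the compact sets that $m(w)/w$ may approach. Both results follow from theorems for larger classes of mixing variables, and they cover generalized hyperbolic rows with $\psi>0$ and arbitrary skewness. Finally, we give a polynomial mean for which the feasible set is nonconvex at every level close to one.

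## 1 Introduction

We study the feasible set of the problem

$$\min c^Tx\quad\text{s.t.}\quad \mathbb P(Vx\le D)\ge p,\quad x\in X. \tag{1}$$

Here $X\subseteq\mathbb R^N$ is closed and convex, $N\ge2$, the vector $D\in\mathbb R^K$ has positive entries, and $V$ has random rows $v_1,\dots,v_K$. The feasible set $S(p)$ is *eventually convex* if it is convex for all $p$ close enough to $1$.

For one Gaussian row, convexity holds for $p\ge1/2$ and can fail below this level [1]. Henrion and Strugarek proved eventual convexity for independent Gaussian rows [2] and brought copulas into the subject [3]. Van Ackooij and Malick [4] treated elliptical distributions. Nguyen, Lisser and Liu [5] allowed a Gumbel-Hougaard copula to depend on the decision vector.

Skewness is commonly modelled by a normal mean-variance mixture (NMVM)

$$v\overset{d}{=}m(W)+\sqrt W AZ, \tag{2}$$

where $Z\sim\mathcal N_N(0,I_N)$, the variable $W>0$ is independent of $Z$, and $\Sigma=AA^T$ is positive definite. Generalized hyperbolic (GH) distributions correspond to $m(w)=\mu+w\gamma$ and a generalized inverse Gaussian (GIG) variable $W$. Convexity results for certain mixtures appear in [6, 7].

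The closest work is that of Zhang and Lisser [8]. Under assumptions on the marginals and the copula, they state eventual convexity in three skewed cases:

- GH rows with $\gamma^Tx=0$ on $X$ (Theorem 19);
- NMVM rows with bounded $m$ (Theorem 20);
- GH rows with $\gamma^Tx\ge0$ on a compact set $X$ that avoids the origin (Theorem 22).

Their later paper [9] allows general skewness for separable constraints. It points out that separability is used to avoid a skewness parameter that depends on $x$. To our knowledge, neither a positive result nor a counterexample has been given for unbounded nonlinear means.

We ask which conditions on $m$ can replace boundedness, and give two answers, each with a matching counterexample.

1. **Oscillation (Theorem 6).** Let $w_k$ be the quantile of $W$ with tail probability $e^{-k}$, and suppose $w_{k+1}/w_k\to1$. It suffices that $m$ oscillates by $o(\sqrt{w_k})$ on $[w_k,w_{k+1}]$. For every such $W$, the order $O(\sqrt{w_k})$ does not suffice. For a single row, both statements also hold when $w_{k+1}/w_k$ is only bounded, which includes power tails.
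2. **Growth (Theorem 8).** Suppose $H(w)=-2\ln\mathbb P(W>w)$ is regularly varying with positive index. We find exactly which compact sets $\Gamma$ guarantee eventual convexity for every $m$ such that $m(w)/\sqrt{wH(w)}$ approaches $\Gamma$.

Throughout, $W$ is continuous and unbounded, and $m$ is bounded on bounded sets. Our copula parameter is scale invariant, a condition which differs from the Hessian condition of [8]. We prove that probability thresholds exist but do not compute them.

As in [8], we condition on $W$. There, all the conditional Gaussian probabilities are concave at once. For unbounded $m$ some of them may have the wrong curvature, and we compare their total weight with that of the others. Our two sharpness constructions place Kataoka's nonconvexity below the level $1/2$ inside rare values of $W$. The study of convexity through the Hessian of a quantile goes back to [10], and was recently applied to log-normal portfolios in [11].

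Section 2 derives a criterion for eventual convexity. Section 3 proves the two sharp theorems and specializes them to GIG mixing. Section 4 contains examples. The lemmas are proved in the appendices.

## 2 Eventual convexity with NMVM distributions and copulas

### 2.1 Preliminaries

We write $o$ for the origin, $\phi$ for the standard normal density, $\bar\Phi$ for its tail, and $z^\pm=\max(\pm z,0)$. Each row has the form (2), with its own $m$, $W$ and $\Sigma$. We omit the row index when discussing a single row. The following two assumptions are in force throughout.

**Assumption 1.** The variable $W$ is unbounded and has a continuous distribution function. The mean $m$ is measurable and bounded on bounded sets, and $\mathbb E[\|m(W)\|^2/(1+W)]<\infty$.

The moment condition follows from the other hypotheses of each theorem in Section 3.

**Assumption 2.** The rows are coupled by the Gumbel-Hougaard copula

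$$C_x(u)=\exp\Big(-\Big[\sum_{i=1}^K(-\ln u_i)^{1/\kappa(x)}\Big]^{\kappa(x)}\Big),$$

where $\kappa:\mathbb R^N\setminus\{o\}\to(0,1]$ is $C^2$ and $\kappa(tx)=\kappa(x)$ for $t>0$.

Scale invariance is natural because $Vx$ and $V(tx)$ have the same copula. Independent rows correspond to $\kappa\equiv1$. Following [5, 8], we work with

$$S(p)=\big\{x\in X:\ x=o\ \text{ or }\ C_x\big(\mathbb P(v_1^Tx\le D_1),\dots,\mathbb P(v_K^Tx\le D_K)\big)\ge p\big\},$$

and do not discuss which functions $\kappa$ are realized by a random matrix. All our counterexamples have $K=1$, so they involve no copula.

Dividing each row by $D_i$, we assume $D_i=1$. We also take $X=\mathbb R^N$. Positive results then pass to every convex $X$. By Lemma 1 below, $S(p)$ shrinks to $o$ as $p\to1$, so the counterexamples pass to every $X$ with $o$ in its interior.

### 2.2 Reformulation of chance constraints

For $x\ne o$ and $s\in\mathbb R$, define

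$$T_i(x,s)=\mathbb P(v_i^Tx>s),\qquad U_i=-\ln(1-T_i),\qquad G=\Big(\sum_{i=1}^KU_i^{1/\kappa}\Big)^{\kappa}.$$

As $s$ increases, $G(x,s)$ decreases continuously and strictly from $\infty$ to $0$. Let $q_p(x)$ be the solution $s$ of $G(x,s)=-\ln p$, and put $q_p(o)=0$. For $K=1$, this is the $p$-quantile of $v^Tx$. Primes will denote derivatives at $t=0$ along a line $(x+th,s+t\sigma)$.

**Lemma 1.** *The function $q_p$ is positively homogeneous, and $\min_{\|x\|=1}q_p(x)\to\infty$ as $p\to1$. For $p$ close to $1$, the set $S(p)=\{q_p\le1\}$ is convex if and only if $q_p$ is convex. Moreover, $q_p$ is then $C^2$ away from $o$. With $s=q_p(x)$ and $\sigma=\nabla q_p(x)^Th$, we have*

$$G'=0,\qquad h^T\nabla^2q_p(x)h=G''/|\partial_sG|. \tag{3}$$

Call $(\theta,\zeta)$ a *frame* of a row if $\theta^T\Sigma\theta=\zeta^T\Sigma\zeta=1$ and $\theta^T\Sigma\zeta=0$. Given a frame and $u,\tau\in\mathbb R$, put

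$$z(w)=\frac{u-m(w)^T\theta}{\sqrt w},\qquad y(w)=\frac{\tau-m(w)^T\zeta}{\sqrt w}.$$

Inside expectations, $z$ and $y$ are evaluated at $W$. Set

$$B=\mathbb E[\phi(z)(1+y^2)],\qquad \Delta=\mathbb E[\phi(z)\,z\,(1+y^2)].$$

**Lemma 2.** *Let $x,h$ be linearly independent, and let $s/\|x\|$ be large. Put $n=(x^T\Sigma x)^{1/2}$, $a=x^T\Sigma h/n^2$ and $b=(h^T\Sigma h/n^2-a^2)^{1/2}$. Take*

$$\theta=\frac xn,\qquad\zeta=\frac{h-ax}{bn},\qquad u=\frac sn,\qquad\tau=\frac{\sigma-as}{bn}.$$

*Then $(\theta,\zeta)$ is a frame, $T=\mathbb E\,\bar\Phi(z)$, and*

$$T'=-b\,\mathbb E[\phi(z)y],\qquad T''=b^2\Delta+2ab\,\mathbb E[\phi(z)y]. \tag{4}$$

### 2.3 Convexity of the auxiliary functions

**Definition 1.** A row is *noise dominated* if, for every $R>0$,

$$\mathbb E[1+y^2;\ z<R]=o(B)\quad\text{as }u\to\infty,$$

uniformly over all frames and all $\tau\in\mathbb R$.

Roughly, such a row exceeds a high level mainly through a large value of the Gaussian factor.

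**Lemma 3.** *Let a row be noise dominated, and let $M>0$. For all large $s$, all orthonormal $x,h$ and all $\sigma$,*

$$U''\ge\frac{(U')^2}{4U}+MU. \tag{5}$$

**Lemma 4.** *If $U_1,\dots,U_K$ satisfy (5) at a point of a line, then at that point*

$$G''/G\ge M-K\big(3(\kappa')^2+|\kappa''|\big).$$

### 2.4 Convexity of $S(p)$

**Proposition 5.**

1. *If every row is noise dominated, then $S(p)$ is eventually convex.*
2. *Let $K=1$. If $\Delta>0$ for all large $u$, all frames and all $\tau$, then $S(p)$ is eventually convex.*
3. *Let $K=1$. Suppose there are a frame and a sequence $u_k\to\infty$ such that $\Delta<0$ when $u=u_k$ and $\tau$ solves $\mathbb E[\phi(z)y]=0$. Then $S(p)$ is not eventually convex.*

*Proof.* Homogeneity gives $\nabla^2q_p(x)x=0$. To prove that $q_p$ is convex, it therefore suffices to show that (3) is nonnegative for orthonormal $x,h$. Indeed, $q_p$ is then convex on lines that miss $o$, and on the other lines by continuity.

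For orthonormal $x,h$, the numbers $\kappa'$ and $\kappa''$ are bounded by compactness. Choose $M$ larger than the supremum of $K(3(\kappa')^2+|\kappa''|)$. Lemmas 1, 3 and 4 give $G''>0$ for $p$ close to $1$, which proves assertion 1.

If $K=1$, then $G'=0$ means $\mathbb E[\phi(z)y]=0$, and (4) gives $G''=b^2\Delta/(1-T)$. This proves assertion 2. For assertion 3, take $x=\theta$, $h=\zeta$ and $p_k=\mathbb P(v^T\theta\le u_k)$. Then $p_k\to1$, and (3) is negative at $p=p_k$ for large $k$. ∎

## 3 Limits of eventual convexity under skewed distributions

### 3.1 Convexity under slowly oscillating means

Let $w_0=0$, and let $w_k$ be the smallest number with $\mathbb P(W>w_k)=e^{-k}$. Put $I_k=(w_k,w_{k+1}]$, so that $\mathbb P(W\in I_k)=(1-e^{-1})e^{-k}$. For $k\ge1$, define

$$\delta_k=\frac1{\sqrt{w_k}}\sup_{w,w'\in[w_k,w_{k+1}]}\|m(w)-m(w')\|,\qquad \varrho=\sup_{k\ge1}\sqrt{\frac{w_{k+1}}{w_k}}.$$

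The ratio $w_{k+1}/w_k$ tends to $1$ for gamma, Weibull and log-normal variables. It is bounded for inverse gamma variables. If $\varrho$ and $\sup_k\delta_k$ are finite, then $\|m(w)\|=O(k\sqrt w)$ on $I_k$, which gives the moment condition of Assumption 1.

**Theorem 6.**

1. *If every row satisfies $w_{k+1}/w_k\to1$ and $\delta_k\to0$, then $S(p)$ is eventually convex.*
2. *If $K=1$, $\varrho<\infty$ and $\delta_k\to0$, then $S(p)$ is eventually convex.*
3. *Let $K=1$. For every $\Sigma$ and every $W$ with $\varrho<\infty$, there is a mean $m(w)=f(w)\gamma$, with $f$ smooth and nondecreasing, such that $\sup_k\delta_k<\infty$ and $S(p)$ is not eventually convex.*

*Proof.* We first prove assertions 1 and 2. Fix $R>0$, and let $u\to\infty$ while the frame and $\tau$ vary arbitrarily. If $z>2R$ everywhere, then $\mathbb E[1+y^2;z<R]=0$ and $\Delta>0$. Otherwise, let $j$ be the largest index such that $z>2R$ on $(0,w_j]$. Since $m$ is bounded on bounded sets, $j\to\infty$.

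Write $z_*=z(w_j)$ and $y_*=y(w_j)$. Adding the oscillations of $m$ over consecutive intervals gives, for $w\in I_{j+i}$ and $i\ge0$,

$$\big|z(w)-\sqrt{w_j/w}\,z_*\big|\le(i+1)\varepsilon,\qquad \big|y(w)-\sqrt{w_j/w}\,y_*\big|\le(i+1)\varepsilon, \tag{6}$$

where $\varepsilon=C\sup_{k\ge j}\delta_k\to0$ and $C$ depends only on $\Sigma$.

We have $z_*>2R$. Also $z\le2R$ somewhere on $I_j$, so $z_*\le\varrho(2R+\varepsilon)$. For large $u$, it follows that $R/\varrho\le z\le3\varrho R$ and $|y_*|\le\varrho(|y|+1)$ throughout $I_j$. Hence

$$\mathbb E\big[\phi(z)\min(1,z)(1+y^2);\ W\in I_j\big]\ge c\,e^{-j}(1+y_*^2), \tag{7}$$

with $c=c(R,\varrho)>0$. For any integer $n\ge1$, (6) with $\varepsilon\le1$ also gives

$$\mathbb E[1+y^2;\ W>w_{j+n}]\le3e^{-j}(1+y_*^2)\sum_{i\ge n}(i+1)^2e^{-i}. \tag{8}$$

On $(w_j,w_{j+n}]$ we have

$$z\ge2R\sqrt{w_j/w_{j+n}}-n\varepsilon. \tag{9}$$

Under the hypothesis of assertion 1, the right side of (9) exceeds $R$ when $n$ is fixed and $u$ is large. Thus $z<R$ implies $w>w_{j+n}$. Dividing (8) by (7), and letting first $u$ and then $n$ tend to infinity, shows that the row is noise dominated.

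Under the hypothesis of assertion 2, fix $n$ so large that the right side of (8) is less than that of (7). For large $u$, (9) gives $z>0$ on $(0,w_{j+n}]$. Since $|z|\phi(z)\le1$, we obtain $\Delta>0$. Proposition 5 now yields both assertions.

For assertion 3, fix a frame and take $\gamma=\Sigma\theta$, so that $\gamma^T\theta=1$ and $\gamma^T\zeta=0$. Let $P_k=\mathbb P(W\in I_k)$. Choose $w_k'\in I_k$ with $\mathbb P(w_k<W\le w_k')=P_k/(4\varrho)$. For a constant $L\ge2$, put

$$f_0=0,\qquad f_k=L\sum_{l=1}^k\sqrt{w_l}.$$

Let $f$ be smooth and nondecreasing, with $f=0$ on $I_0$ and $f=f_k$ on $[w_k',w_{k+1}]$ for $k\ge1$. Then $\delta_k=L\|\gamma\|$.

Here $y=\tau/\sqrt w$, so $\mathbb E[\phi(z)y]=0$ forces $\tau=0$ and $\Delta=\mathbb E[z\phi(z)]$. Take $u_k=f_k-\sqrt{w_k}$, which tends to infinity. We estimate three contributions to $\Delta$.

- On $[w_k',w_{k+1}]$ we have $-1\le z\le-1/\varrho$, so $z\phi(z)\le-\phi(1)/\varrho$. On the rest of $I_k$ we have $z\phi(z)\le\phi(1)$. Hence $I_k$ contributes at most $-P_k\phi(1)/(2\varrho)$.
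- Beyond $w_{k+1}$ we have $z<0$.
- On $I_{k-i}$, for $1\le i\le k$, we have $u_k-f(w)\ge(L-1)i\sqrt{w_{k-i+1}}$, so $z\ge(L-1)i\ge1$.

Since $P_{k-i}=e^iP_k$ and $z\phi(z)$ decreases for $z\ge1$,

$$\frac{\Delta}{P_k}\le-\frac{\phi(1)}{2\varrho}+\sum_{i\ge1}e^i(L-1)i\,\phi\big((L-1)i\big).$$

For large $L$ this is negative for all $k$, and Proposition 5 applies. ∎

### 3.2 Convexity under means of critical growth

We now allow arbitrary jumps and restrict only the asymptotic range of $m$. Put

$$H(w)=-2\ln\mathbb P(W>w),\qquad\Lambda(w)=\sqrt{wH(w)}.$$

By Assumption 1, $H$ is continuous and $H(W)$ has density $\frac12e^{-t/2}$ on $(0,\infty)$.

**Assumption 3.** There is $\beta>0$ such that $H(tw)/H(w)\to t^\beta$ as $w\to\infty$, for every $t>0$.

Write $\nu=(1+\beta)/2$. For a nonempty compact set $\Gamma\subset\mathbb R^N$, let $\mathcal M(\Gamma)$ be the class of measurable means that are bounded on bounded sets and satisfy

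$$\operatorname{dist}\big(m(w)/\Lambda(w),\Gamma\big)\to0\quad\text{as }w\to\infty.$$

Such means satisfy the moment condition, because $\|m(w)\|^2/w=O(H(w))$. Define

$$g^+(\theta)=\max_{\gamma\in\Gamma}\gamma^T\theta,\qquad g^-(\theta)=\min_{\gamma\in\Gamma}\gamma^T\theta,\qquad J_\beta(g)=\max_{0\le t\le1}\Big\{gt^\nu+\sqrt{t(1-t^\beta)}\Big\}.$$

Near $t=0$ and near $t=1$, the square root dominates the change in the first term. Hence $J_\beta(g)>\max(g,0)$, and the maximum is attained in $(0,1)$. The decisive condition is

$$g^+(\theta)<J_\beta\big(g^-(\theta)\big)\quad\text{whenever }\theta^T\Sigma\theta=1. \tag{10}$$

Informally, on events of probability about $\mathbb P(W>\omega)$, the mean alone can reach at most $\max(g^+,0)\Lambda(\omega)$. The mean and the Gaussian factor together always reach about $J_\beta(g^-)\Lambda(\omega)$.

We record two estimates. By monotonicity, the limits $H(t\omega)/H(\omega)\to t^\beta$ and $\Lambda(t\omega)/\Lambda(\omega)\to t^\nu$ are uniform for bounded $t\ge0$. Therefore, for $m\in\mathcal M(\Gamma)$ and $\omega\to\infty$,

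$$g^-(\theta)t^\nu-o(1)\le\frac{m(t\omega)^T\theta}{\Lambda(\omega)}\le g^+(\theta)t^\nu+o(1), \tag{11}$$

uniformly for bounded $t>0$ and $\theta^T\Sigma\theta=1$.

Next, suppose $\|m(w)\|\le C\Lambda(\max(w,\omega))$ for all $w$. This holds for large $\omega$ when $m\in\mathcal M(\Gamma)$. Here and below, $C$ and $c$ denote positive constants independent of $\omega$, $\tau$ and the frame. For any $w_*\le2\omega$, the definition of $y$ gives

$$|y(w)|\le\frac{\sqrt{2\omega}\,|y(w_*)|+C\Lambda(\max(w,\omega))}{\sqrt w}. \tag{12}$$

For $w\ge\omega$ this implies $1+y(w)^2\le CH(w)(1+y(w_*)^2)$. Integrating with the density of $H(W)$, we get

$$\mathbb E[1+y^2;\ W>w']\le C\big(1+y(w_*)^2\big)H(w')e^{-H(w')/2}\qquad(w'\ge\omega). \tag{13}$$

The next lemma is the building block of the counterexample.

**Lemma 7.** *Let Assumption 3 hold. Fix a frame, a number $\varepsilon\in(0,1]$, and vectors $\gamma^\pm$ such that $g^\pm=(\gamma^\pm)^T\theta$ satisfy $g^+\ge J_\beta(g^-)$. Let $\bar m\in\mathcal M(\{\gamma^-\})$. For $\omega>0$, put $\Omega=(\omega,(1+\varepsilon)\omega]$ and*

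$$m=\begin{cases}(1+\varepsilon)\Lambda(\omega)\gamma^+&\text{on }\Omega,\\ \bar m&\text{elsewhere,}\end{cases}\qquad u=(1+\varepsilon)g^+\Lambda(\omega)-\sqrt\omega.$$

*Then, for all large $\omega$ and all $\tau$,*

$$\mathbb E[\phi(z)z^+(1+y^2)]<\mathbb E[\phi(z)z^-(1+y^2);\ W\in\Omega]. \tag{14}$$

**Theorem 8.** *Let every row satisfy Assumption 3.*

1. *If each row has $m\in\mathcal M(\Gamma)$ for a set $\Gamma$ satisfying (10), then $S(p)$ is eventually convex. Both $\Gamma$ and $\beta$ may depend on the row.*
2. *Let $K=1$. If $\Gamma$ violates (10), there is $m\in\mathcal M(\Gamma)$ for which $S(p)$ is not eventually convex.*

*Proof.* For assertion 1 we show that each row is noise dominated. By compactness, it suffices to consider sequences along which $u\to\infty$ and $\theta$ converges. Let $g^\pm$ be the values of $g^\pm(\cdot)$ at the limit. By (10), we can choose

$$\max(g^+,0)<\alpha<J_\beta(g^-).$$

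Choose $\omega$ with $\alpha\Lambda(\omega)=u$, and write $H_*=H(\omega)$. For $w\le\omega$, (11) gives

$$z(w)\ge\big(\alpha-\max(g^+,0)-o(1)\big)\sqrt{H_*}\to\infty.$$

Thus, for any fixed $R$, the inequality $z<R$ eventually implies $w>\omega$.

Since $\alpha<J_\beta(g^-)$, some $t_0\in(0,1)$ satisfies

$$0<\alpha-g^-t_0^\nu<\sqrt{t_0(1-t_0^\beta)}.$$

By continuity, there are $t_1\in(t_0,1)$ and $\eta>0$ such that $(\alpha-g^-t^\nu)^2/t\le1-t_0^\beta-3\eta$ on $[t_0,t_1]$. On $I=(t_0\omega,t_1\omega]$ we have $z>0$, so (11) gives $z^2\le(1-t_0^\beta-2\eta)H_*$ for large $u$. Moreover,

$$\mathbb P(W\in I)=\exp\big(-(t_0^\beta+o(1))H_*/2\big).$$

Consequently, $B\ge e^{-(1-\eta)H_*/2}\inf_I(1+y^2)$ for large $u$. Applying (13) with $w'=\omega$ and $w_*\in I$ gives

$$\mathbb E[1+y^2;\ z<R]\le CH_*e^{-\eta H_*/2}B=o(B).$$

Assertion 1 follows from Proposition 5.

For assertion 2, take a frame whose first vector $\theta$ violates (10). Let $\gamma^\pm\in\Gamma$ attain $g^\pm=g^\pm(\theta)$, and note that $g^+\ge J_\beta(g^-)>0$. Start with $m_0=\Lambda\gamma^-$. For $k\ge1$, obtain $m_k$, $\Omega_k$ and $u_k$ from Lemma 7 with $\bar m=m_{k-1}$, $\varepsilon=1/k$ and $\omega=\omega_k$. We choose $\omega_k$ so large that (14) holds, $u_k\ge k$, and, for $k\ge2$,

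$$\omega_k>2\omega_{k-1},\qquad\Lambda(\omega_k)>2\Lambda(\omega_{k-1}).$$

The intervals $\Omega_k$ are disjoint, so $m=\lim_km_k$ is well defined. The ratio $m(w)/\Lambda(w)$ tends to $\gamma^+$ along their union and equals $\gamma^-$ elsewhere for large $w$. Hence $m\in\mathcal M(\Gamma)$.

The means $m$ and $m_k$ differ only on the intervals $\Omega_j$ with $j>k$. There $m^T\theta>2g^+\Lambda(\omega_k)>u_k$, so $z<0$ at $u=u_k$. Replacing $m_k$ by $m$ therefore does not increase the left side of (14), and it leaves the right side unchanged. Thus $\Delta<0$ at $u=u_k$ for all $\tau$, and Proposition 5 applies. ∎

### 3.3 Convexity under GIG mixing

A GIG variable $W\sim N^-(\lambda,\chi,\psi)$ has a density proportional to $w^{\lambda-1}\exp(-(\chi/w+\psi w)/2)$.

**Corollary 1.** *Let the mixing variables be GIG, and let the means be measurable and bounded on bounded sets. Then $S(p)$ is eventually convex if each row has $\psi>0$ and satisfies one of the following conditions.*

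*(a) $\sup_{0\le t\le1}\|m(w+t)-m(w)\|=o(\sqrt w)$ as $w\to\infty$.*

*(b) $\operatorname{dist}(m(w)/w,\Gamma)\to0$ for a nonempty compact set $\Gamma$ such that*

$$4g^+(\theta)\big(g^+(\theta)-g^-(\theta)\big)<\psi\quad\text{whenever }\theta^T\Sigma\theta=1. \tag{15}$$

*Both conditions are sharp for $K=1$, for every $\Sigma$ and every GIG variable with $\psi>0$. Eventual convexity fails for a smooth mean with $\|m'(w)\|=O(\sqrt w)$. For each $\Gamma$ violating (15), it fails for a mean with $\operatorname{dist}(m(w)/w,\Gamma)\to0$.*

*If $K=1$ and $\psi=0$, then $\|m(w)\|=o(\sqrt w)$ suffices, while $\|m(w)\|=O(\sqrt w)$ does not.*

*Proof.* For $\psi>0$ we have $\mathbb P(W>w)\sim Cw^{\lambda-1}e^{-\psi w/2}$. Hence $w_{k+1}-w_k\to2/\psi$, and (a) gives $\delta_k\to0$. In the counterexample of Theorem 6, $w_k'-w_k$ has a positive limit, so $f$ can be chosen with $f'(w)=O(\sqrt w)$.

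Also $\beta=1$, $\Lambda(w)\sim\sqrt\psi\,w$ and $J_1(g)=(g+\sqrt{1+g^2})/2$. Condition (10) for the set $\Gamma/\sqrt\psi$ reads

$$2g^+-g^-<\sqrt{\psi+(g^-)^2}.$$

If $g^+\le0$, this inequality and (15) both hold. If $g^+>0$, they are equivalent by squaring. The proofs of Theorems 6 and 8 show that each row satisfying (a) or (b) is noise dominated, so Proposition 5 applies. Sharpness of (b) is assertion 2 of Theorem 8.

For $\psi=0$ we have $\lambda<0$ and $w_{k+1}/w_k\to e^{-1/\lambda}>1$. Then $\delta_k\to0$ is equivalent to $\|m(w)\|=o(\sqrt w)$, and $\sup_k\delta_k<\infty$ is equivalent to $\|m(w)\|=O(\sqrt w)$. Assertions 2 and 3 of Theorem 6 conclude the proof. ∎

## 4 Examples

### 4.1 Examples of the critical constant

Let the mixing be GIG with $\psi>0$.

**GH rows.** For $\Gamma=\{\gamma\}$, the left side of (15) vanishes. GH rows with $\psi>0$ therefore give an eventually convex set under Assumption 2, with no condition on the size of $\gamma$ or the sign of $\gamma^Tx$.

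**Intermittent skewness.** For $\Gamma=\{o,\gamma\}$, the skewness may be switched on and off as $w$ varies. Condition (15) becomes $\gamma^T\Sigma^{-1}\gamma<\psi/4$.

**A bound on the norm.** For $\Gamma=\{\gamma:\|A^{-1}\gamma\|\le L\}$, we have $g^\pm=\pm L$. Hence the bound

$$\limsup_{w\to\infty}\frac{\|A^{-1}m(w)\|}{w}\le L$$

guarantees eventual convexity if and only if $L<\sqrt{\psi/8}$. This is the largest extension of the boundedness hypothesis of [8] by a bound of this form.

### 4.2 A polynomial counterexample

The counterexamples above have specially constructed means and fail along a sequence of levels. The next one has a polynomial mean and fails at all high levels.

**Proposition 9.** *Let $K=1$, $N=2$, $A=I_2$ and $m(w)=(w^3,w^4)^T$, and let $W$ be standard exponential. Then $S(p)$ is nonconvex for every $p$ close enough to $1$.*

*Proof.* Write $p=1-e^{-n}$ with $n$ real. For fixed $r\ge0$, put

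$$x_r=\big(\tfrac43(n+r),-1\big)^T,\qquad f_r(w)=m(w)^Tx_r.$$

Both $x_r$ and $f_r(n)$ are affine in $r$. Since $f_r'(w)=4w^2(n+r-w)$, for fixed $t$ we have

$$\frac{f_r(n+t)-f_r(n)}{2n^2}\to2rt-t^2\quad\text{as }n\to\infty.$$

For $Q<r^2$,

$$e^n\,\mathbb P\big(v^Tx_r>f_r(n)+2n^2Q\big)=\int_{-n}^\infty\bar\Phi\Big(\frac{f_r(n)+2n^2Q-f_r(n+t)}{\sqrt{n+t}\,\|x_r\|}\Big)e^{-t}\,dt. \tag{16}$$

The denominator is $O(n^{3/2})$ for fixed $t$, and is at most $2n^{3/2}$ for $t<0$ and large $n$. For $-n<t<0$, integrating $f_r'$ over $[n+t/2,n]$ gives $f_r(n)-f_r(n+t)\ge n^2t^2/8$. For large $n$, the argument of $\bar\Phi$ is then at least $t^2/8-2|Q|$ whenever $t<0$ and this number is positive.

Dominated convergence shows that (16) tends to

$$\int_{\{2rt-t^2>Q\}}e^{-t}\,dt=2e^{-r}\sinh\sqrt{r^2-Q}.$$

This limit is strictly decreasing in $Q$. It equals $1$ at $Q(r)=r^2-\operatorname{arsinh}^2(e^r/2)$. Therefore

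$$\frac{q_p(x_r)-f_r(n)}{2n^2}\to Q(r).$$

Now $Q(0)<0$, while $Q(r)\to0$ as $r\to\infty$. So $2Q(r)>Q(0)+Q(2r)$ for some $r$. For this $r$ and all large $n$, we get $2q_p(x_r)>q_p(x_0)+q_p(x_{2r})$. Since $x_r$ is the midpoint of $x_0$ and $x_{2r}$, Lemma 1 completes the proof. ∎

## 5 Conclusion

Boundedness of the mean can be relaxed substantially, but it cannot simply be dropped. For GIG mixing with $\psi>0$, the critical size of the increments is $\sqrt w$. Without control on increments, the critical growth is linear, with constant $\sqrt{\psi/8}$ and general criterion (15). One row suffices for each counterexample. Explicit probability thresholds, and joint constraints whose mixing variables have power tails, are not treated here.

## Appendix A Proof of Section 2 results

*Proof of Lemma 1.* Conditioning on $W$ gives

$$T(x,s)=\mathbb E\,\bar\Phi(z),\qquad z=\frac{s-m(W)^Tx}{\sqrt{W\,x^T\Sigma x}}.$$

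Let $s_0=1+\sup_{w\le1}\|m(w)\|$. On compact subsets of $\{x\ne o,\ s>s_0\|x\|\}$, the first and second partial derivatives of $\bar\Phi(z)$ are bounded by

$$C(1+|z|)\phi(z)\Big(1+\frac{(1+\|m(W)\|)^2}{W}\Big).$$

On $\{W>1\}$ this has an integrable bound by Assumption 1. On $\{W\le1\}$ it is bounded, because $z\ge c/\sqrt W$ there. So $T$ is $C^2$ in this region, we may differentiate under the expectation, and $\partial_sT<0$. Taking the largest $s_0$ among the rows, $G$ is $C^2$ with $\partial_sG<0$.

Homogeneity of $q_p$ follows from $G(tx,ts)=G(x,s)$ for $t>0$. For fixed $s$, we have $G(x,s)\ge T_1(x,s)$, and $T_1(\cdot,s)$ has a positive minimum on the unit sphere. Hence $\min_{\|x\|=1}q_p(x)>s$ for $p$ close to $1$.

Monotonicity of $G$ gives $S(p)=\{q_p\le1\}$. For $p$ close to $1$, the function $q_p$ is positive away from $o$, so it is the gauge of $S(p)$. A gauge is convex exactly when its unit sublevel set is convex. Finally, the implicit function theorem shows that $q_p$ is $C^2$ away from $o$. Differentiating $G(x+th,q_p(x+th))=-\ln p$ twice gives (3). ∎

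*Proof of Lemma 2.* The frame identities are immediate. Regard $n$ and $z$ as functions of $t$ along the line. Then $n'/n=a$ and $n''/n=b^2$. The product $zn$ is affine in $t$, with derivative $(\sigma-m(w)^Th)/\sqrt w$. Therefore

$$z'=by,\qquad z''=-2az'-b^2z.$$

Substitution in $T'=-\mathbb E[\phi(z)z']$ and $T''=\mathbb E[\phi(z)(z(z')^2-z'')]$ gives (4). ∎

*Proof of Lemma 3.* For orthonormal $x,h$, the quantities $n$, $1/n$, $|a|$, $b$ and $1/b$ in Lemma 2 are bounded. All estimates below are therefore uniform as $s\to\infty$.

Let $B_\pm=\mathbb E[\phi(z)z^\pm(1+y^2)]$. Definition 1 gives $B_-=o(B)$ and $\mathbb P(z<0)=o(B)$. It also gives $B_+\ge R(1-o(1))B$ for every $R$, so $B=o(B_+)$. Since $2|\mathbb E[\phi(z)y]|\le B$, formula (4) yields

$$T''=(1+o(1))\,b^2B_+.$$

For $z\ge0$ we have $\bar\Phi(z)\le2\phi(z)$, and so $T\le2B+\mathbb P(z<0)=o(B_+)$.

Birnbaum's inequality [12] states that $\bar\Phi(z)\ge2\phi(z)/(z+\sqrt{z^2+4})$ for $z\ge0$. Together with $\phi(z)<1/2<\bar\Phi(z)$ for $z<0$, it gives $\phi(z)\le(1+z^+)\bar\Phi(z)$ for all $z$. By the Cauchy-Schwarz inequality,

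$$(T')^2\le b^2\,\mathbb E\Big[\frac{\phi(z)}{1+z^+}\Big]\,\mathbb E\big[\phi(z)(1+z^+)y^2\big]\le b^2T(B+B_+).$$

These estimates show that $T''\ge(T')^2/(2T)+MT$ for large $s$.

Also $T\le\mathbb P(\|v\|>s)\le1/2$ for large $s$. Using $U'=T'/(1-T)$ and $T\le U\le T/(1-T)$, we obtain

$$U''\ge\frac{T''}{1-T}\ge\frac{(1-T)(U')^2}{2T}+MU\ge\frac{(U')^2}{4U}+MU.\qquad∎$$

*Proof of Lemma 4.* Put

$$\ell_i=\ln U_i,\qquad\ell=\ln G,\qquad\pi_i=e^{(\ell_i-\ell)/\kappa},\qquad r_i=\ell_i'-\kappa'\ln\pi_i.$$

Then $\sum_i\pi_i=1$ and $(\ln\pi_i)'=(r_i-\ell')/\kappa$. Since $\sum_i\pi_i(\ln\pi_i)'=0$, we have $\ell'=\sum_i\pi_ir_i$ all along the line. Differentiating again gives

$$\ell''=\frac1\kappa\sum_i\pi_i(r_i-\ell')^2+\sum_i\pi_i(\ell_i''-\kappa''\ln\pi_i).$$

As $\kappa\le1$,

$$\frac{G''}G=\ell''+(\ell')^2\ge\sum_i\pi_i\big(r_i^2+\ell_i''-\kappa''\ln\pi_i\big).$$

By (5), $\ell_i''\ge M-\frac34(\ell_i')^2$. Moreover,

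$$r_i^2-\tfrac34(\ell_i')^2=\big(\tfrac12\ell_i'-2\kappa'\ln\pi_i\big)^2-3(\kappa'\ln\pi_i)^2.$$

The claim follows because $\pi(\ln\pi)^2\le1$ and $\pi|\ln\pi|\le1$ for $\pi\in(0,1]$. ∎

## Appendix B Proof of Section 3 results

*Proof of Lemma 7.* Write $J=J_\beta(g^-)$, $H_*=H(\omega)$, $w_*=(1+\varepsilon)\omega$ and $y_*=y(w_*)$. Constants may depend on $\varepsilon$ and $\bar m$, but not on $\omega$ or $\tau$. For large $\omega$ we have $\|m(w)\|\le C\Lambda(\max(w,\omega))$, so (12) and (13) apply.

On $\Omega$ the mean is constant. Hence $|y|\ge|y_*|$ and $z=-\sqrt{\omega/w}\in[-1,-1/\sqrt2]$ there. Since $H(w_*)-H_*\to\infty$, we have $\mathbb P(W\in\Omega)\sim e^{-H_*/2}$. The right side of (14) is thus at least

$$c\,(1+y_*^2)\,e^{-H_*/2}. \tag{17}$$

It remains to show that the left side is negligible compared with (17). It receives no contribution from $\Omega$.

Fix $\alpha$ with $J<\alpha<(1+\varepsilon)g^+$, and put $\eta=(\alpha-J)^2/4$. For $0<t\le1$, the definition of $J$ gives

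$$\alpha-g^-t^\nu\ge(\alpha-J)+\sqrt{t(1-t^\beta)}.$$

Therefore $(\alpha-g^-t^\nu)^2/t+t^\beta\ge1+4\eta$ for these $t$. By continuity, there is $t_1>1$ with $t_1^\beta<1+\eta$ such that, on $(0,t_1]$,

$$\alpha-g^-t^\nu\ge c,\qquad\frac{(\alpha-g^-t^\nu)^2}{t}+t^\beta\ge1+3\eta.$$

Consider $w=t\omega\notin\Omega$ with $t\le t_1$. We have $u/\Lambda(\omega)\to(1+\varepsilon)g^+>\alpha$. Applying (11) to $\bar m$, we get $z(w)\ge(\alpha-g^-t^\nu)\Lambda(\omega)/\sqrt w$ for large $\omega$. Thus

$$z(w)\ge\frac{c\Lambda(\omega)}{\sqrt w},\qquad z(w)^2\ge(1+2\eta)H_*-H(w)\ge\eta H_*\ge3.$$

The first inequality and (12) give $|y|\le C(1+|y_*|)z$. Since $z^3\phi(z)$ decreases for $z\ge\sqrt3$, it follows that

$$\phi(z)z(1+y^2)\le C(1+y_*^2)H_*^{3/2}e^{-(1+2\eta)H_*/2}e^{H(w)/2}.$$

The density of $H(W)$ gives $\mathbb E[e^{H(W)/2};W\le t_1\omega]=H(t_1\omega)/2$. So the event $\{W\le t_1\omega\}$ contributes at most

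$$C(1+y_*^2)H_*^{5/2}e^{-(1+2\eta)H_*/2}$$

to the left side of (14).

By (13), the event $\{W>t_1\omega\}$ contributes at most $C(1+y_*^2)H_*e^{-H(t_1\omega)/2}$, where $H(t_1\omega)/H_*\to t_1^\beta>1$. Both bounds are negligible compared with (17), uniformly in $\tau$. ∎
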